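\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\range}{\operatorname{range}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{\bf On deterministic cycles of linear length competitive with optimal batch-sampling coordinate descent for linear least-squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomized batch-sampling coordinate descent solves a least-squares problem with $n$ linearly independent columns by drawing coordinate batches from a fixed distribution. We show that the distribution can be replaced by a short deterministic cycle, which depends on the matrix but not on the right-hand side. For every distribution on possibly overlapping batches and every $L>n$, some cycle of $L$ batches achieves, from every starting point, a fraction of the expected decrease of $L$ random steps. The fraction depends only on $L/n$. For batches of size $q<n$, no such fraction exists in general when $L\le n-q$. A cycle of length $O(n\varepsilon^{-2}\log(2/\varepsilon))$ attains $1-\varepsilon$ times the exponent $\mu_\star$ in the standard mean-square bound $e^{-\mu_\star j}$ for $j$ steps of the best distribution, and is constructed without computing that distribution. For single coordinates, any Gauss--Seidel sweep followed by $k$ suitable extra steps, $1\le k\le n$, is slower than optimal sampling by a factor $O(n^2/k^2)$. This order is sharp for the contraction over one cycle. Finally, after the offline construction, conjugate gradients preconditioned by a symmetrized cycle reach relative accuracy $\zeta$ in $O((n+\sqrt{n/\mu_\star})\log(2/\zeta))$ block steps.

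\bigskip
\noindent{\bf Keywords:} linear least-squares problem, batch-sampling, cyclic coordinate descent, products of projections, barrier method

\noindent{\bf MSC codes:} 65F10, 65F20, 65K05, 68W20
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{ls}
\min_{x\in\R^n} f(x),\qquad f(x)=\|Ax-b\|_2^2,
\end{equation}
where $A\in\R^{m\times n}$ has rank $n$. Its solution is denoted by $x_{LS}$. Block coordinate descent selects a batch $\tau\subseteq[n]$ and minimizes $f$ over the coordinates in $\tau$:
\begin{equation}\label{step}
x\ \leftarrow\ x+E_\tau A_\tau^\dagger(b-Ax).
\end{equation}
Here $A_\tau$ and $E_\tau$ consist of the columns of $A$ and of the identity indexed by $\tau$. The batches come from a candidate family $\TT$ that covers $[n]$. They may overlap and have different sizes.

Random selection was analyzed by Leventhal and Lewis \cite{LL} for single coordinates, by Needell, Zhao and Zouzias \cite{NZZ} for column pavings, and by Gower and Richt\'arik \cite{GR} for general sketches. Suppose that the batches are drawn independently from a distribution $\PP$ on $\TT$, and let $\mu(\PP)$ be the smallest eigenvalue of $\E(A_\tau A_\tau^\dagger)$ on $\range(A)$. The analysis of \cite{GR} gives
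\begin{equation}\label{random}
(1-\mu(\PP))^{2j}\ \le\ \sup_{x^{(0)}\ne x_{LS}}
\frac{\E\|x^{(j)}-x_{LS}\|^2_{A^\top A}}{\|x^{(0)}-x_{LS}\|^2_{A^\top A}}\ \le\ (1-\mu(\PP))^{j},
\end{equation}
where the lower bound comes from the mean iterate. Thus
\[
\mu_\star=\max_{\PP}\mu(\PP)
\]
determines the best mean-square exponent of static sampling up to a factor of two. Xie and Yang \cite{XY} recently studied this method for arbitrary $\PP$ under the name randomized batch-sampling coordinate descent (RBSCD). They derived scale-invariant bounds, and proposed to train $\PP$ offline and reuse it for many right-hand sides, as in computed tomography. In contrast to greedy rules \cite{Nutini}, selection then requires no information about the residual.

A fixed cyclic order also requires no such information, but its known guarantees are much weaker. Let $G$ be the Gram matrix of the normalized columns. Uniform sampling has $\mu=\lambda_{\min}(G)/n$. Oswald and Zhou \cite{OZ} used the paving theorem to find a permutation whose sweep multiplies the squared error by at most
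\[
1-\frac{\lambda_{\min}(G)}{(1+C\lambda_{\max}(G))^2},
\]
with an absolute constant $C$. The denominator can be of order $n^2$. Sun and Ye \cite{SY} exhibited a matrix for which every permutation is indeed slower than random sampling by a factor of order $n^2$. They asked whether some deterministic variant can come close to the randomized one. Recent work gives tight worst-case bounds for the cyclic Kaczmarz method \cite{YD} and cost comparisons between random and deterministic scans \cite{Kwon}.

\textbf{Motivation.} If offline work on $A$ is allowed, as in \cite{XY}, its output need not be a distribution. It can be a list of batches that is repeated in order. Such a list gives a prescribed pattern of data access and an error bound that holds with certainty for all right-hand sides. It also defines a fixed linear iteration, which can precondition a Krylov method. The question is how long the list must be. Applying \eqref{random} to an orthonormal basis of errors gives a good list of length $O(\mu_\star^{-1}\log n)$. That length grows without bound as the conditioning deteriorates, and amounts to recording an entire random run. We show that a length slightly larger than $n$ is always enough.

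\textbf{Main contributions.} The cycles below depend on $A$, but not on $b$ or $x^{(0)}$.
\begin{enumerate}
\renewcommand{\labelenumi}{\textbf{(\roman{enumi})}}
\item \textbf{A short cycle for every distribution.} For every $\PP$ and $L>n$, one cycle of $L$ batches achieves a fraction of the expected decrease of $L$ RBSCD steps, simultaneously for all starting points. The fraction depends only on $L/n$ (Theorem \ref{thm:main}). For batches of size $q<n$, the conclusion fails in general when $L\le n-q$ (Theorem \ref{thm:length}).

\item \textbf{The optimal exponent without the optimal distribution.} A cycle of length $O(n\varepsilon^{-2}\log(2/\varepsilon))$ has exponent at least $(1-\varepsilon)\mu_\star$ per step. Its construction uses neither $\mu_\star$ nor a distribution attaining it (Theorem \ref{thm:rate}).

\item \textbf{A sharp law for extra coordinate steps.} For single coordinates and $1\le k\le n$, any sweep can be extended by $k$ steps so that the cycle removes a fraction $k^2\mu_\star/(121n)$ of the squared error (Theorem \ref{thm:sweep}). For some matrices, no cycle of that length guarantees a fraction above $360k^2\mu_\star/n$ (Theorem \ref{thm:sharp}). In particular, any fixed percentage of extra steps reduces the gap of Sun and Ye to a constant.

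\item \textbf{Deterministic acceleration.} For every candidate family, a symmetrized cycle is a preconditioner with condition number $O(1+1/(n\mu_\star))$ (Theorem \ref{thm:cg}).
\end{enumerate}

For \emph{sums} of rank-one matrices, selections of linear size are provided by the barrier method of Batson, Spielman and Srivastava \cite{BSS} and by the unweighted one-sided rounding of Allen-Zhu, Li, Singh and Wang \cite{ALSW}. Our results are one-sided analogues for \emph{products} of projectors, and we borrow the moving barrier from \cite{BSS}. The new difficulty is that the contribution of a batch depends on all preceding steps, so the available contributions have no fixed average. Inequality \eqref{key} overcomes this: whatever is missing from their average has already been gained by the preceding steps.

Section \ref{sec:method} describes the method and the construction of cycles. Section \ref{sec:lemmas} contains the lemmas, and Section \ref{sec:conv} the convergence theorems. Section \ref{sec:sharp} gives the lower bounds, and Section \ref{sec:concl} concludes.

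We write $[n]=\{1,\dots,n\}$ and use $\preceq$ for the Loewner order. The symbols $\lambda_{\min}$, $\rho$ and $\|\cdot\|_2$ denote the smallest eigenvalue (possibly zero), the spectral radius, and the Euclidean or spectral norm. Logarithms are natural. A batch with repeated indices, as allowed in \cite{XY}, is identified with its set of indices, since this does not change \eqref{step}. All distributions are supported on $\TT$, and arithmetic is exact.

\section{The cyclic batch coordinate descent method}\label{sec:method}
Let $A=QR$ be a thin QR factorization, and put
\[
u=R(x-x_{LS}),\qquad \Pi_\tau=R_\tau R_\tau^\dagger .
\]
Then $\Pi_\tau$ is an orthogonal projector on $\R^n$, and $\|u\|_2^2=\|x-x_{LS}\|^2_{A^\top A}=f(x)-f(x_{LS})$. For every $b$, the step \eqref{step} is $u\leftarrow(I-\Pi_\tau)u$. For a distribution $\PP$ and $\ell>0$, define
\[
H(\PP)=\E(\Pi_\tau),\qquad T_\ell(\PP)=\ell H(\PP)\bigl(I+\ell H(\PP)\bigr)^{-1}.
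\]
Thus $\mu(\PP)=\lambda_{\min}(H(\PP))$, $0\preceq T_\ell(\PP)\preceq I$, and $T_\ell(\PP)\preceq\ell H(\PP)$. Since $\TT$ covers $[n]$, we have $0<\mu_\star\le\max_{\tau\in\TT}|\tau|/n\le1$.

A \emph{schedule} is a finite sequence $\omega=(\tau_1,\dots,\tau_L)$ of members of $\TT$. Its length is $|\omega|=L$, and $\omega\omega'$ denotes $\omega$ followed by $\omega'$. We set
\[
V_\omega=(I-\Pi_{\tau_L})\cdots(I-\Pi_{\tau_1}),\qquad
Z_\omega=I-V_\omega^\top V_\omega,\qquad
\Sigma_\omega=\sum_{j=1}^L\Pi_{\tau_j}.
\]
The empty schedule has $V_\omega=I$. One pass through $\omega$ decreases $f$ by $u^\top Z_\omega u$. Moreover, $0\preceq Z_\omega\preceq I$ and
\begin{equation}\label{concat}
Z_{\omega\omega'}=Z_\omega+V_\omega^\top Z_{\omega'}V_\omega .
\end{equation}

\begin{algorithm}[ht]
\caption{Cyclic batch coordinate descent}\label{alg:cycle}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $A$, $b$, $x^{(0)}$, a schedule $\omega=(\tau_1,\dots,\tau_L)$;
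\FOR{$j=0,1,2,\dots$}
\STATE set $\tau=\tau_{1+(j\bmod L)}$ and $x^{(j+1)}=x^{(j)}+E_\tau A_\tau^\dagger(b-Ax^{(j)})$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

To construct the schedule for Algorithm \ref{alg:cycle}, we use one of two barriers:
\begin{align}
\Delta(\omega,t)&=Z_\omega-tT &&\text{(linear, with a fixed $T\succeq0$)},\label{lin}\\
\Delta(\omega,t)&=I-e^tV_\omega^\top V_\omega &&\text{(exponential)}.\label{exp}
\end{align}
Both are nonincreasing in $t$ and equal $Z_\omega$ at $t=0$. Put $\beta=1$ for \eqref{lin} and $\beta=e^t$ for \eqref{exp}. By \eqref{concat},
\begin{equation}\label{append}
\Delta(\omega\tau,t)=\Delta(\omega,t)+\beta V_\omega^\top\Pi_\tau V_\omega .
\end{equation}
When $\Delta(\omega,t)\succ0$, define the scores $g_\tau$ by
\[
X=\beta V_\omega\Delta(\omega,t)^{-1}V_\omega^\top,\qquad
g_\tau=\tr(\Pi_\tau X),\qquad g=\max_{\tau\in\TT}g_\tau .
\]
Algorithm \ref{alg:build} advances the barrier while all scores are small, and then appends a batch of largest score.

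\begin{algorithm}[ht]
\caption{Offline construction of a schedule}\label{alg:build}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a barrier $\Delta$, a schedule $\omega_0$ and numbers $t_0<t_1$ with $\Delta(\omega_0,t_0)\succ0$, a threshold $\theta>0$, a length $L>|\omega_0|$;
\STATE set $\omega=\omega_0$ and $t=t_0$;
\WHILE{$|\omega|<L$}
\STATE increase $t$ (possibly not at all) to the first value at which $g\ge\theta$ or $t=t_1$;
\STATE append to $\omega$ a batch $\tau\in\TT$ that maximizes $g_\tau$;
\ENDWHILE
\STATE \textbf{Output}: $\omega$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Complexity.} A step of Algorithm \ref{alg:cycle} has the same arithmetic cost as an RBSCD step, and the schedule occupies $L$ batch labels. Algorithm \ref{alg:build} solves at most $L$ monotone scalar equations. For $s$ candidate batches of size at most $q$, evaluating all scores costs $O(n^3+sqn^2)$ operations once $R$ is known. Theorems \ref{thm:main} and \ref{thm:rate} also use a D-optimal design, which is the solution of a concave maximization problem (Lemma \ref{lem:design}). The construction is therefore more expensive than one direct solve. Like the training in \cite{XY}, it is intended for reuse.

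\section{Lemmas}\label{sec:lemmas}
The first inequality below is known as the quantum union bound \cite{Gao}. We prove it together with the second.

\begin{lemma}\label{lem:product}
Every schedule $\omega$ satisfies
\begin{align}
Z_\omega&\preceq4\Sigma_\omega,\label{union}\\
(I-V_\omega)^\top(I-V_\omega)&\preceq 2Z_\omega+V_\omega^\top\Sigma_\omega V_\omega.\label{drift}
\end{align}
\end{lemma}
\begin{proof}
Fix $u\in\R^n$. Put $u_0=u$, $d_j=\Pi_{\tau_j}u_{j-1}$, $u_j=u_{j-1}-d_j$, and $v=V_\omega u$. Then $u-v=\sum_jd_j$. By the Pythagorean theorem,
\[
z:=u^\top Z_\omega u=\|u\|_2^2-\|v\|_2^2=\sum_j\|d_j\|_2^2 .
\]
Since $d_j=\Pi_{\tau_j}d_j$, the Cauchy--Schwarz inequality gives
\[
z+\|u-v\|_2^2=2\langle u,u-v\rangle=2\sum_j\langle\Pi_{\tau_j}u,d_j\rangle
\le2\sqrt{z\,u^\top\Sigma_\omega u},
\]
which proves \eqref{union}. Similarly,
\[
\|u-v\|_2^2-z=-2\langle v,u-v\rangle=-2\sum_j\langle\Pi_{\tau_j}v,d_j\rangle\le v^\top\Sigma_\omega v+z,
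\]
which proves \eqref{drift}.
\end{proof}

\begin{lemma}\label{lem:design}
Let $\PP_D$ maximize $\det H(\PP)$. For every schedule $\omega$ and every $\ell>0$,
\[
\tr\bigl(T_\ell(\PP_D)^{-1}Z_\omega\bigr)\le n\left(1+\frac{4|\omega|}{\ell}\right).
\]
\end{lemma}
\begin{proof}
A maximizer exists by compactness, and $H=H(\PP_D)\succ0$ because $\mu_\star>0$. The derivative of $\log\det$ at $H$ in the direction $\Pi_\tau-H$ is nonpositive. Hence $\tr(H^{-1}\Pi_\tau)\le n$ for all $\tau\in\TT$, which is the optimality condition of Kiefer and Wolfowitz \cite{KW}. Now use $T_\ell(\PP_D)^{-1}=I+(\ell H)^{-1}$, $\tr Z_\omega\le n$, and \eqref{union}.
\end{proof}

\begin{lemma}\label{lem:barrier}
In Algorithm \ref{alg:build}, put $k=L-|\omega_0|$. Suppose that $\Lambda>0$ and $\Gamma$ have the following properties.
\begin{enumerate}
\item[\rm(a)] If $|\omega|\le L$, $t\in[t_0,t_1]$, $\Delta(\omega,t)\succ0$ and $g\le\theta$, then $-\partial_t\log\det\Delta(\omega,t)\le\Lambda$.
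\item[\rm(b)] Every extension $\omega$ of $\omega_0$ to length $L$ satisfies $\det\Delta(\omega,t_0)\le e^\Gamma\det\Delta(\omega_0,t_0)$.
\end{enumerate}
Then the algorithm is well defined. Its output satisfies $\Delta(\omega,t)\succ0$ for every $t\le t_1$ with
\begin{equation}\label{budget}
\Lambda(t-t_0)\le k\log(1+\theta)-\Gamma .
\end{equation}
\end{lemma}
\begin{proof}
While $t$ increases in line 4, we have $g<\theta$, so (a) bounds $\log\det\Delta$ from below. By continuity, $\Delta$ cannot become singular. Appending a batch also preserves $\Delta\succ0$, by \eqref{append}. Hence the algorithm is well defined.

Let $\bar t$ be the final barrier parameter. By monotonicity, it suffices to show $\bar t\ge t$. This is clear if $\bar t=t_1$. Otherwise each of the $k$ appended batches had score at least $\theta$. Since $\det(I+Y)\ge1+\tr Y$ for $Y\succeq0$, each of them increased $\log\det\Delta$ by
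\[
\log\det\bigl(I+\beta\Delta^{-1/2}V_\omega^\top\Pi_\tau V_\omega\Delta^{-1/2}\bigr)\ge\log(1+g_\tau)\ge\log(1+\theta).
\]
By (a), the total decrease in line 4 is at most $\Lambda(\bar t-t_0)$. For the output $\omega$, monotonicity and (b) now give
\[
k\log(1+\theta)-\Lambda(\bar t-t_0)
\le\log\frac{\det\Delta(\omega,\bar t)}{\det\Delta(\omega_0,t_0)}
\le\log\frac{\det\Delta(\omega,t_0)}{\det\Delta(\omega_0,t_0)}\le\Gamma .
\]
Comparison with \eqref{budget} yields $\bar t\ge t$.
\end{proof}

\begin{lemma}\label{lem:cost}
Condition {\rm(a)} of Lemma \ref{lem:barrier} holds in the following cases.
\begin{enumerate}
\item[\rm(i)] For the linear barrier, it holds with $\Lambda=8(L\theta+n)$, provided that $t_1\le1/8$, $0\preceq T\preceq I$, and $T\preceq LH(\PP)$ for some $\PP$.
\item[\rm(ii)] For the exponential barrier, it holds with $\Lambda=\theta/\mu_\star$.
\end{enumerate}
\end{lemma}
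\begin{proof}
We omit the subscript $\omega$. If $g\le\theta$ and $|\omega|\le L$, then
\begin{equation}\label{scores}
\tr(\Sigma X)\le L\theta,\qquad \tr(H(\PP)X)\le\theta\quad\text{for every }\PP .
\end{equation}

(i) Splitting a vector as $u=Vu+(I-V)u$ and applying \eqref{drift}, we obtain
\begin{equation}\label{key}
T\preceq2V^\top TV+2(I-V)^\top T(I-V)\preceq 2V^\top\bigl(LH(\PP)+\Sigma\bigr)V+4Z .
\end{equation}
Substitute $Z=\Delta+tT$ and take the trace against $\Delta^{-1}$. By \eqref{scores},
\[
(1-4t)\tr(\Delta^{-1}T)\le4L\theta+4n .
\]
The claim follows from $1-4t\ge1/2$ and $-\partial_t\log\det\Delta=\tr(\Delta^{-1}T)$.

(ii) Here $-\partial_t\log\det\Delta=\tr X$. For a distribution $\PP$ attaining $\mu_\star$, we have $\mu_\star\tr X\le\tr(H(\PP)X)\le\theta$.
\end{proof}

The last lemma supplies condition (b) when $\omega_0$ is a Gauss--Seidel sweep.

\begin{lemma}\label{lem:sweep}
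Let $\TT$ consist of the $n$ single coordinates, let $\omega_0$ be a permutation of them, and let $1\le k\le n$. Then $Z_{\omega_0}\succ0$, and every schedule $\omega'$ of length $k$ satisfies
\[
\det Z_{\omega_0\omega'}\le\left(\frac{16en}{k}\right)^k\det Z_{\omega_0}.
\]
\end{lemma}
\begin{proof}
Relabel so that $\omega_0=(1,\dots,n)$. Let $\widehat R=[a_1,\dots,a_n]$ be $R$ with normalized columns. Write $G=\widehat R^\top\widehat R=I+N+N^\top$, with $N$ strictly lower triangular.

The sweep from $u_0=u$ is $u_i=u_{i-1}-c_ia_i$, where $c_i=a_i^\top u_{i-1}$. Hence $c=Cu$ with the invertible matrix $C=(I+N)^{-1}\widehat R^\top$, and $Z_{\omega_0}=C^\top C\succ0$. Since $a_i^\top u_i=0$, we have $a_i^\top u_n=-\sum_{j>i}G_{ij}c_j$, that is, $\widehat R^\top V_{\omega_0}=-N^\top C$.

Let $m_i$ count the occurrences of $i$ in $\omega'$, and put $M=\diag(m_i)$. Then $\Sigma_{\omega'}=\widehat RM\widehat R^\top$, so \eqref{concat} and \eqref{union} give
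\[
Z_{\omega_0\omega'}\preceq C^\top(I+4NMN^\top)C .
\]
Set $J=\{i:m_i>0\}$, $r=|J|\le k$, $M_J=E_J^\top ME_J$, and $Y=E_J^\top N^\top NE_J$. Using $1\le m_i\le2^{m_i-1}$ for $i\in J$, we find
\begin{equation}\label{ratio}
\frac{\det Z_{\omega_0\omega'}}{\det Z_{\omega_0}}
\le\det M_J\,\det(M_J^{-1}+4Y)
\le2^{k-r}\left(\frac{8n}{k}\right)^{r}\det\left(I+\frac{k}{2n}Y\right).
\end{equation}

To bound the last determinant, let $D$ be diagonal with entries $1$ on $J$ and $k/n$ elsewhere, and put $F=I+D^{-1}$. Then
\[
(F+N)F^{-1}(F+N)^\top=D^{-1}+G+NF^{-1}N^\top\succeq D^{-1}+\tfrac12NE_JE_J^\top N^\top .
\]
Because $F+N$ is triangular, the left side has determinant $\det F$. Take determinants, multiply by $\det D$, and use $D\succeq(k/n)I$. This gives
\[
\det\left(I+\frac{k}{2n}Y\right)\le\det\left(I+\tfrac12E_J^\top N^\top DNE_J\right)\le\det(I+D)\le2^re^k .
\]
Substitution into \eqref{ratio} completes the proof.
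\end{proof}

\section{Convergence analysis of the cyclic method}\label{sec:conv}
Theorem \ref{thm:main} is the main result and compares a cycle with a given distribution on every error vector. Theorem \ref{thm:rate} optimizes the rate, Theorem \ref{thm:sweep} treats cycles only slightly longer than a sweep, and Theorem \ref{thm:cg} concerns acceleration.

\begin{theorem}\label{thm:main}
Consider \eqref{ls} with $\operatorname{rank}(A)=n$. Let $\TT$ cover $[n]$, let $\PP$ be any distribution on $\TT$, and let $L>n$ be an integer. Put
\[
c_L=\frac12\exp\left(-\frac{4L+3n}{L-n}\right).
\]
Algorithm \ref{alg:build} constructs a schedule $\omega$ of length $L$ such that
\begin{equation}\label{loewner}
Z_\omega\succeq c_L\,T_L(\PP).
\end{equation}
Let $x^{(j)}$ and $\widetilde x^{(j)}$ be the iterates of Algorithm \ref{alg:cycle} and of RBSCD with distribution $\PP$, both started at $x^{(0)}$. Then, for every $b$ and every $x^{(0)}$,
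\begin{equation}\label{progress}
f(x^{(0)})-f(x^{(L)})\ \ge\ \frac{c_L}{8}\,\Bigl(f(x^{(0)})-\E f(\widetilde x^{(L)})\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
Put $\delta=2c_L\le e^{-4}<1/16$. We use the linear barrier with the empty initial schedule and
\[
T=\tfrac12\bigl(T_L(\PP)+T_L(\PP_D)\bigr),\qquad t_0=-\delta,\qquad t_1=\delta,\qquad \theta=\frac1{16\delta}-1 .
\]
The initial barrier is $\delta T\succ0$. We have $T\preceq I$ and $T\preceq LH(\frac12(\PP+\PP_D))$. By Lemma \ref{lem:cost}(i) and $n<L$, condition (a) of Lemma \ref{lem:barrier} holds with
\[
\Lambda=8L(1+\theta)=\frac{L}{2\delta}.
\]

Since $T\succeq\frac12T_L(\PP_D)$, Lemma \ref{lem:design} gives $\tr(T^{-1}Z_\omega)\le10n$ for every schedule of length $L$. By the arithmetic--geometric mean inequality,
\[
\frac{\det(Z_\omega+\delta T)}{\det(\delta T)}\le\left(1+\frac{10}{\delta}\right)^n\le\left(\frac{11}{\delta}\right)^n .
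\]
So (b) holds with $\Gamma=n\log(11/\delta)$. Finally, $(L-n)\log(1/\delta)=4L+3n$, and therefore
\[
L\log(1+\theta)-\Gamma=(4-\log16)L+(3-\log11)n\ge L=\Lambda(t_1-t_0).
\]
Lemma \ref{lem:barrier} yields $Z_\omega\succ\delta T\succeq c_LT_L(\PP)$.

To prove \eqref{progress}, write $H=H(\PP)$ and let $Y=\E Z_{\widetilde\omega}$, where $\widetilde\omega$ consists of $L$ independent draws from $\PP$. Then $0\preceq Y\preceq I$, and $Y\preceq4LH$ by \eqref{union}. For $u\in\R^n$, put $v=(I+LH)^{-1}u$, so that $u-v=LHv$. Then
\[
u^\top Yu\le2(u-v)^\top Y(u-v)+2v^\top Yv\le8\bigl(\|LHv\|_2^2+Lv^\top Hv\bigr)=8\,u^\top T_L(\PP)u .
\]
Hence $Z_\omega\succeq(c_L/8)Y$. Evaluating this at the initial error gives \eqref{progress}.
\end{proof}

\begin{remark}
The constant $c_L$ depends only on $L/n$. It exceeds $1/300$ when $L\ge8n$. It does not depend on the conditioning, the number or size of the batches, their overlap, or the smallest sampling probability. Both the construction and the bound are invariant under column scaling, because they involve only the projectors $\Pi_\tau$.
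\end{remark}

\begin{theorem}\label{thm:rate}
Let $\operatorname{rank}(A)=n$, let $\TT$ cover $[n]$, and let $L>2n$ be an integer. Put
\[
\varepsilon_L=\frac{2n}{L}+\sqrt{\frac{2n}{L}\left(13+\log\frac Ln\right)} .
\]
Two runs of Algorithm \ref{alg:build}, which use neither $\mu_\star$ nor a distribution attaining it, construct a schedule of length $L$ with the following property. For all $b$, $x^{(0)}$ and $j\ge0$, Algorithm \ref{alg:cycle} satisfies
\[
\|x^{(jL)}-x_{LS}\|^2_{A^\top A}\le\exp\bigl(-(1-\varepsilon_L)\mu_\star jL\bigr)\,\|x^{(0)}-x_{LS}\|^2_{A^\top A}.
\]
For $0<\varepsilon<1$, a length $L=O(n\varepsilon^{-2}\log(2/\varepsilon))$ gives $\varepsilon_L\le\varepsilon$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:main} to $\PP_D$ with length $2n$. This gives a schedule $\omega_0$ with $Z_{\omega_0}\succeq\frac12e^{-11}T_{2n}(\PP_D)\succ0$. By Lemma \ref{lem:design}, every schedule $\omega$ of length $L$ satisfies
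\[
\tr(Z_{\omega_0}^{-1}Z_\omega)\le2e^{11}(n+2L)\le e^{13}L .
\]
Hence $\det Z_\omega\le e^\Gamma\det Z_{\omega_0}$ with $\Gamma=n(13+\log(L/n))$.

Now extend $\omega_0$ by $k=L-2n$ batches, using the exponential barrier with $t_0=0$, $t_1=L$ and $\theta=\sqrt{2\Gamma/L}$. Lemma \ref{lem:cost}(ii) allows $\Lambda=\theta/\mu_\star$. Since $\log(1+\theta)\ge\theta-\theta^2/2$,
\[
\frac{k\log(1+\theta)-\Gamma}{\Lambda}\ge\mu_\star\left(L-2n-\frac{L\theta}{2}-\frac{\Gamma}{\theta}\right)=(1-\varepsilon_L)\mu_\star L .
\]
The right side is at most $t_1$. Lemma \ref{lem:barrier} therefore gives $\|V_\omega\|_2^2\le\exp(-(1-\varepsilon_L)\mu_\star L)$. Applying this to each pass proves the error bound. The last assertion follows from the formula for $\varepsilon_L$.
\end{proof}

\begin{remark}
By \eqref{random}, the exact mean-square exponent of any static distribution is at most $2\mu_\star/(1-\mu_\star)$. This limits every distribution that can be learned in the framework of \cite{XY}. The exponent in Theorem \ref{thm:rate} is at least $(1-\varepsilon_L)(1-\mu_\star)/2$ times this limit.

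There is also a limit for schedules. Since $\Sigma_\omega/|\omega|=H(\PP)$ for the empirical distribution $\PP$ of $\omega$, inequality \eqref{union} gives
\begin{equation}\label{converse}
1-\|V_\omega\|_2^2=\lambda_{\min}(Z_\omega)\le4|\omega|\,\mu(\PP)\le4|\omega|\,\mu_\star .
\end{equation}
Thus, when $L/n\to\infty$ and $L\mu_\star\to0$, our schedule maximizes $1-\|V_\omega\|_2^2$ among all schedules of length $L$ up to a factor $4+o(1)$.
\end{remark}

\begin{remark}
The proofs of Theorems \ref{thm:main} and \ref{thm:rate} apply to any finite family of orthogonal projectors whose ranges span $\R^n$. In particular, they cover block Kaczmarz iterations for consistent systems of full column rank. The cycle length then depends on the number of unknowns and not on the number of equations.
\end{remark}

As $L$ approaches $n$, the constant $c_L$ becomes exponentially small. For single coordinates the loss is only quadratic, and the initial sweep is arbitrary.

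\begin{theorem}\label{thm:sweep}
Let $\operatorname{rank}(A)=n$, and let $\TT$ consist of the $n$ single coordinates. Let $\omega_0$ be any permutation of them, and let $1\le k\le n$. Algorithm \ref{alg:build} extends $\omega_0$ by $k$ steps to a schedule $\omega$ with
\begin{equation}\label{sweeprate}
\|V_\omega\|_2^2\le1-\frac{k^2}{121\,n}\,\mu_\star .
\end{equation}
For any given $\PP$, it also constructs a possibly different extension by $k$ steps with
\begin{equation}\label{sweeploewner}
Z_\omega\succeq\frac{k^2}{2000\,n^2}\,T_{n+k}(\PP).
\end{equation}
\end{theorem}
\begin{proof}
Take $L=n+k$, $t_0=0$, $t_1=1/8$ and $\theta=120n/k$. For either barrier, Lemma \ref{lem:sweep} gives $\Delta(\omega_0,0)\succ0$ and condition (b) with $\Gamma=k\log(16en/k)$. Since $16e^2<120$,
\[
k\log(1+\theta)-\Gamma\ge k .
\]

For the exponential barrier, take $\Lambda=\theta/\mu_\star$ and $t=k/\Lambda=k^2\mu_\star/(120n)$. As $\mu_\star\le1/n$, we have $t\le1/120$. Lemma \ref{lem:barrier} gives $\|V_\omega\|_2^2\le e^{-t}\le1-\frac{120}{121}t$, which is \eqref{sweeprate}.

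For the linear barrier with $T=T_L(\PP)$, Lemma \ref{lem:cost}(i) allows $\Lambda=2000n^2/k\ge8(L\theta+n)$. Lemma \ref{lem:barrier} with $t=k/\Lambda$ gives \eqref{sweeploewner}.
\end{proof}

\begin{remark}
Unequal repetition of the coordinates is essential. Let $n\ge3$ and $0<\eta\le1/n$. Take two unit columns with inner product $1-\eta$, and let all other pairs of columns be orthogonal. Uniform sampling has $\mu=\eta/n$. Giving each of the two columns probability $1/4$ and spreading the rest uniformly shows $\mu_\star\ge\eta/4$. By \eqref{converse}, any concatenation $\omega$ of permutations has
\[
1-\|V_\omega\|_2^2\le16|\omega|\mu_\star/n .
\]
Per step, this is smaller than the guarantee \eqref{sweeprate} with $k=n$ by a factor of order $n$.
\end{remark}

Preconditioning conjugate gradients by a forward and a backward sweep is classical \cite{BE}. Theorem \ref{thm:main} bounds the condition number when the sweep is replaced by our schedule.

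\begin{theorem}\label{thm:cg}
Let $\operatorname{rank}(A)=n$ and let $\TT$ cover $[n]$. There is a schedule of length $8n$ which, followed by its reverse, defines a symmetric positive definite preconditioner for $K=A^\top A$ with preconditioned condition number
\[
\kappa\le300\left(1+\frac1{8n\mu_\star}\right).
\]
Given this schedule, preconditioned conjugate gradients reduce $\|x-x_{LS}\|_{K}$ by a factor $\zeta\in(0,1)$ in
\[
O\bigl((n+\sqrt{n/\mu_\star})\log(2/\zeta)\bigr)
\]
block steps, for all $b$ and $x^{(0)}$. In addition, each group of $16n$ block steps requires one product with $K$ and $O(n)$ further operations.
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:main} with $L=8n$ to a distribution attaining $\mu_\star$. The eigenvalues of $Z_\omega$ then lie between $\frac1{300}\frac{L\mu_\star}{1+L\mu_\star}$ and $1$.

To apply the preconditioner to $r$, start from $z=0$ and perform the block steps
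\[
z\leftarrow z+E_\tau(A_\tau^\top A_\tau)^{-1}E_\tau^\top(r-Kz)
\]
along $\omega$ and then along its reverse. The vector $R(z-K^{-1}r)$ is multiplied by $V_\omega^\top V_\omega=I-Z_\omega$. The result is therefore $z=Br$ with $B=R^{-1}Z_\omega R^{-\top}\succ0$. Since $BK=R^{-1}Z_\omega R$, the bound on $\kappa$ follows.

After $j$ iterations, conjugate gradients multiply the $K$-norm error by at most $2\bigl(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\bigr)^j$ \cite{Saad}. So $O(\sqrt\kappa\log(2/\zeta))$ iterations suffice.
\end{proof}

\begin{remark}
For single coordinates and any invertible diagonal $S$, sampling in proportion to the squared column norms of $AS$ gives $\mu_\star\ge\sigma_{\min}^2(AS)/\|AS\|_F^2$. Theorem \ref{thm:cg} thus attains the step count of the accelerated randomized method of Lee and Sidford \cite{LS} under the best column scaling. The online iteration is deterministic and needs no estimate of $\mu_\star$.
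\end{remark}

\section{Sharpness of the bounds}\label{sec:sharp}
\subsection{The length of the cycle}
About $n/q$ batches of size $q$ cover all coordinates. Nevertheless, almost $n$ batches can be necessary. Together with Theorem \ref{thm:main}, the next result places the threshold at $(1+o(1))n$ when $q=o(n)$.

\begin{theorem}\label{thm:length}
Let $1\le q<n$, let $\TT$ consist of all $q$-subsets of $[n]$, and let $\PP$ be uniform. There are matrices $A(\eta)$ of rank $n$ such that, as $\eta\downarrow0$, $\mu(\PP)$ has a positive limit, while $\rho(V_\omega)\to1$ for every schedule with $|\omega|\le n-q$.
\end{theorem}
\begin{proof}
Choose $U\in\R^{(q-1)\times n}$ such that any $q-1$ columns are independent, for example a Vandermonde matrix. Set
\[
A=A(\eta)=\begin{pmatrix}U\\ \eta I_n\end{pmatrix}.
\]
For each $\tau\in\TT$, the vectors of $\ker U$ supported on $\tau$ form a line, spanned by some $z_\tau$. The space $\range(A_\tau)$ has a basis consisting of $(0,z_\tau)$ and $q-1$ columns of $A_\tau$. These vectors remain independent in the limit $\eta\downarrow0$. Hence $A_\tau A_\tau^\dagger$ tends to the projector onto $\R^{q-1}\oplus\operatorname{span}(z_\tau)$. In the same way, $AA^\dagger$ tends to the projector onto $\R^{q-1}\oplus\ker U$.

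The vectors $z_\tau$ with $\tau=\{1,\dots,q-1,j\}$, $j\ge q$, span $\ker U$. So the limit of $\E(A_\tau A_\tau^\dagger)$ has rank $n$. Its $n$th largest eigenvalue is positive and is the limit of $\mu(\PP)$.

Let $L=|\omega|\le n-q<\dim\ker U$. Some nonzero $z\in\ker U$ is orthogonal to all $z_\tau$ with $\tau$ in $\omega$. The limit of
\[
QV_\omega Q^\top=(I-A_{\tau_L}A_{\tau_L}^\dagger)\cdots(I-A_{\tau_1}A_{\tau_1}^\dagger)AA^\dagger
\]
is a contraction that fixes $(0,z)$. Continuity of the spectral radius gives $\rho(V_\omega)\to1$.
\end{proof}

\subsection{The number of extra coordinate steps}
We use the matrix of Sun and Ye \cite{SY}, now with repeated coordinates allowed.

\begin{theorem}\label{thm:sharp}
Let $n\ge2$, let $\TT$ consist of the single coordinates, and let $A^\top A=G=(1-\eta)\mathbf1\mathbf1^\top+\eta I$. If $\eta>0$ is sufficiently small in terms of $n$, then every schedule $\omega$ of length $n+k$, $1\le k\le n$, satisfies
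\[
\|V_\omega\|_2^2\ge1-\frac{360\,k^2}{n}\,\mu_\star .
\]
\end{theorem}
\begin{proof}
If $k>n/6$, the claim follows from \eqref{converse}, because $4(n+k)\le8n<360k^2/n$. If $\omega$ omits a coordinate, then $\|V_\omega\|_2=1$. So assume that $k\le n/6$ and that $\omega=(i_1,\dots,i_{n+k})$ contains every coordinate.

Let $y=x^{(0)}-x_{LS}\ne0$ be independent of $\eta$ and satisfy $\mathbf1^\top y=0$. Then $y^\top Gy=\eta\|y\|_2^2$. Write $y^{(j)}=x^{(j)}-x_{LS}$. Step $j$ subtracts $c_j=(Gy^{(j-1)})_{i_j}$ from coordinate $i_j$, decreases $f$ by $c_j^2$, and leaves $(Gy^{(j)})_{i_j}=0$. Consequently,
\[
c_1=\eta y_{i_1},\qquad
c_j=(Gy^{(j-1)})_{i_j}-(Gy^{(j-1)})_{i_{j-1}}=\eta\bigl(y^{(j-1)}_{i_j}-y^{(j-1)}_{i_{j-1}}\bigr)\quad(j\ge2).
\]
By induction, $y^{(j)}=y+O(\eta)$. Therefore
\begin{equation}\label{quot}
\lambda_{\min}(Z_\omega)\le\frac{\sum_jc_j^2}{\eta\|y\|_2^2}
=\eta\,\frac{y_{i_1}^2+\sum_{j\ge2}(y_{i_j}-y_{i_{j-1}})^2}{\|y\|_2^2}+O(\eta^2).
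\end{equation}

Coordinates that occur more than once occupy at most $2k$ positions of $\omega$. The other positions, at least $n-k$ of them, form at most $2k+1$ consecutive runs. The longest run has a length $r$ with
\[
r+1\ge\frac{n+k+1}{2k+1}>\frac n{3k}\ge2 .
\]
Give the $h$th coordinate of this run the value $\sin(2\pi h/(r+1))$, and set all other entries of $y$ to zero. Then $y\ne0$ and $\mathbf1^\top y=0$. These values form an eigenvector of the Dirichlet second-difference matrix of order $r$. Hence the fraction multiplying $\eta$ in \eqref{quot} is at most
\[
4\sin^2\frac{\pi}{r+1}<\frac{36\pi^2k^2}{n^2}<\frac{356\,k^2}{n^2}.
\]
There are finitely many schedules of length at most $2n$. So, for small $\eta$, all those under consideration satisfy $\lambda_{\min}(Z_\omega)\le360\,\eta k^2/n^2$. Uniform sampling gives $\mu_\star\ge\eta/n$, which completes the proof.
\end{proof}

\begin{remark}
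Theorem \ref{thm:sharp} concerns the contraction over one cycle, or equivalently the spectral radius $\rho(V_\omega^\top V_\omega)$ of the symmetrized cycle. It gives no lower bound on $\rho(V_\omega)$, which may be smaller than $\|V_\omega\|_2$.
\end{remark}

\section{Conclusions}\label{sec:concl}
For least-squares problems of full column rank, any static batch-sampling distribution can be replaced by a matrix-dependent cycle of $\lceil(1+\varepsilon)n\rceil$ batches. The decrease of the objective over one cycle is then within a factor depending only on $\varepsilon$ of the expected randomized decrease, from every starting point. Longer cycles, still of linear length, attain any fixed fraction below one of the exponent $\mu_\star$. For single coordinates, the worst-case loss in the one-cycle contraction with $k$ extra steps is of order $(n/k)^2$ for $1\le k\le n$.

The results are theoretical, and the constants have not been optimized. Several questions remain open. The exact mean-square exponent of random sampling may be up to about twice $\mu_\star$, and we do not know whether cycles of linear length can always recover this factor. We also do not know whether $c_L$ can be made polynomial in $1-n/L$ for general batches. Finally, a construction that avoids dense $n\times n$ matrices would be needed for very large problems.

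\end{document}
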